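\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eqdef}{\coloneqq}

\title{When Does a Learned Langevin Sampler Converge?\\
A Universal Critical Learning Rate for Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-based Langevin sampler is built in two stages: a score is fitted by stochastic gradient descent (SGD) on a denoising loss, and is then used as the drift of a Markov chain. Expansions of the sampling error presuppose that this chain converges. We determine when it does, for affine scores in high dimension. For data with covariance $C$ and noise level $\sigma$, there is a sharp transition at the learning rate $\tau_c=2\sigma^2/\Tr((C+\sigma^2\id)^2)$. Below $\tau_c$ the sampler converges. Above $\tau_c$ it escapes to infinity exponentially fast for every sampling stepsize, although SGD is stable and, for small $\sigma$, the loss can be almost optimal. Under a moment condition on the power spectrum, the threshold is the same for Gaussian data, for all log-concave data, and for linear images of independent coordinates. We also locate the edge of the complex spectrum of the learned drift and compute the total variance of the samples throughout the stable phase. For bounded spectra, the squared Wasserstein error per coordinate diverges like $(1-\tau/\tau_c)^{-1/2}$, with an explicit constant.
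\end{abstract}

\section{Introduction}

Score-based generative methods learn the gradient of a smoothed log-density by denoising \cite{vincent} and insert it into a stochastic dynamics \cite{song}. Hurault, Terris, Moreau and Peyr\'e \cite{hurault} analyzed this pipeline from end to end for Gaussian data and affine scores $x\mapsto -Ax+b$. They computed the covariance of the matrix $A$ produced by SGD with constant learning rate $\tau$. From it they derived the Wasserstein error of the Langevin sampler, to first order in $\tau$ and in fixed dimension.

In that model $A$ is random and not symmetric, and the sampler converges only if all its eigenvalues have positive real part. This raises a question that a perturbative expansion cannot answer: \emph{for which learning rates does the trained sampler converge at all?} We show that in high dimension the answer is a sharp threshold, and that it does not depend on the data being Gaussian. The contributions are the following.

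\noindent\textit{Spectrum of the Learned Score:}
In Section~\ref{sec:spectrum}, Theorem~\ref{thm:spectrum} identifies an explicit curve as the edge of the spectrum of $A$. There are no outlying eigenvalues, and there are eigenvalues near every regular point of the curve.

\noindent\textit{A Universal Critical Learning Rate:}
In Section~\ref{sec:threshold}, Theorem~\ref{thm:threshold} shows that the sampler switches from convergence to exponential divergence at $\tau_c$, and gives the rate of divergence. Corollary~\ref{cor:N} adds the effect of the number $N$ of training samples, in the finite-sample model of \cite{hurault}.

\noindent\textit{Sampling Error up to the Threshold:}
In Section~\ref{sec:error}, Theorem~\ref{thm:variance} gives the total variance of the samples to all orders in $\tau/\tau_c$, and the leading behavior of the Wasserstein error near $\tau_c$.

\paragraph{Related Work}

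\noindent\textit{Stability of SGD.}
SGD on a quadratic loss is the least-mean-squares filter. Its mean-square stability is classical \cite{feuer,valeyre}. Its stationary moments are studied in \cite{dieuleveut}, and its high-dimensional risk in \cite{collins}. These results concern the size of the parameter error. The stability of the sampler depends instead on the eigenvalues of the parameter matrix.

\noindent\textit{Sampling with Learned Scores.}
The closest work is \cite{hurault}, whose model we adopt. Perbost, Bach and Marion \cite{perbost} give sharp Gaussian sampling rates for exact scores. They also study linear scores learned by full gradient descent, which remain symmetric. Strasman, Surendran and Le Corff \cite{strasman} prove convergence bounds for SGD in diffusion models. Cao, Chen, Sridharan and Wu \cite{cao} construct accurate scores for which Langevin dynamics fails in high dimension. Their scores are designed to fail. Here the failure is produced by SGD itself, and we locate it exactly.

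\noindent\textit{Stability of Random Linear Systems.}
The transition is of the kind found by May \cite{may}. For a deterministic matrix plus a matrix with independent entries, the edge and the outliers are studied in \cite{bordenave,alt}. Ahmadian, Fumarola and Miller \cite{ahmadian} treated $M+LXR$, with $X$ i.i.d., by diagrammatic methods. The form of our edge equation and of our factor $(1-\rho)^{-1}$ already appears there. The critical growth of the response for independent entries is analyzed in \cite{erdos}, and Feng \cite{feng} obtains the critical covariance spectrum, including an inverse square-root law for its trace. These theorems do not cover the SGD matrix, which is a sum of dependent rank-one terms. For non-Gaussian data, even the two factors of a single term are dependent.

Our proof follows the resolvent through rank-one updates, an idea used for symmetric matrices in \cite{batson,srivastava}. Three further ingredients are needed here: a closed Riccati recursion along the reversed SGD trajectory, a resolvent bound derived from stationarity, and a potential-theoretic argument that produces eigenvalues at the edge without computing their limiting density.

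\section{Background}

\paragraph{Denoising score matching and SGD}
Let $p_{\rm data}$ have mean $\mu\in\RR^d$ and covariance $C$, with eigenvalues $\lambda_i\ge0$. Set $C_\sigma=C+\sigma^2\id$ and $\ell_i=\lambda_i+\sigma^2$. The affine score is trained on the loss
\[
\mathcal L(A,b)=\tfrac12\EE\,|Az-b-w/\sigma|^2,\qquad z=x+\sigma w,
\]
where $x\sim p_{\rm data}$ and $w\sim\mathcal N(0,\id)$ are independent. The minimizer is $(C_\sigma^{-1},C_\sigma^{-1}\mu)$. Each SGD step draws a fresh pair $(x,w)$ and sets
\begin{equation}\label{eq:sgd}
A'=A-\tau(Az-b-w/\sigma)z^\top,\qquad b'=b+\tau(Az-b-w/\sigma).
\end{equation}

\paragraph{Langevin sampling}
Given $(A,b)$, a stepsize $\gamma>0$ and a starting point $y_0$, the Unadjusted Langevin Algorithm (ULA) is
\begin{equation}\label{eq:ula}
y_{k+1}=y_k+\gamma(b-Ay_k)+\sqrt{2\gamma}\,w_k,
\end{equation}
with independent standard Gaussian vectors $w_k$. If $\id-\gamma A$ has spectral radius less than one, then $y_k$ converges in law to
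\[
q=\mathcal N(A^{-1}b,\Sigma_A^\gamma),\qquad
\Sigma_A^\gamma=2\gamma\sum_{k\ge0}(\id-\gamma A)^k(\id-\gamma A^\top)^k.
\]

We let $d\to\infty$. The data distribution and the parameters $\sigma,\tau,\gamma$ may depend on $d$. The constants $c\in(0,1)$, $K\ge1$ and $K_{r,\varepsilon}$ below do not. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\begin{ass}\label{ass:data}
We have $x=\mu+C^{1/2}\hat x$, where $\hat x$ is centered with identity covariance. For all $v\in\RR^d$, $M\in\RR^{d\times d}$, $r\ge1$ and $\varepsilon>0$,
\[
\EE\langle v,\hat x\rangle^4\le K|v|^4,\qquad
\|\hat x^\top M\hat x-\Tr M\|_{L^r}\le K_{r,\varepsilon}\,d^\varepsilon\|M\|_F.
\]
\end{ass}

This holds when $\hat x$ has independent coordinates with uniformly bounded moments of each order \cite[Lemma B.26]{bai}. It also holds for every log-concave $\hat x$. Indeed, Borell's lemma gives $\||M\hat x|\|_{L^r}=O(r\|M\|_F)$. The Poincar\'e constant is $O(\log d)$ by \cite{klartag}, which implies $\|f-\EE f\|_{L^r}=O(r\sqrt{\log d}\,\|\nabla f\|_{L^r})$ for $r\ge2$.

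\begin{ass}\label{ass:par}
The parameters satisfy
\[
\Tr C\ge d/K,\quad \Tr C^{2+c}\le Kd,\quad |\mu|^2\le d^{1-c},\quad
d^{-K}\le\sigma\le K,\quad d^{-K}\le\tau\le\frac{2-c}{\Tr C_\sigma}.
\]
\end{ass}

This allows singular covariances, vanishing noise levels, and power laws $\lambda_i=(d/i)^a$ with $0\le a<1/2$. The upper bound on $\tau$ is the usual stability range of SGD. In this range \eqref{eq:sgd} converges to a unique stationary law (Lemma~\ref{lem:stat}). From now on both assumptions are in force, and $(A,b)$ is drawn from that law. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(d^{-L})$ for every $L$.

\paragraph{Goal of the paper.}
We determine the values of $\tau$ for which \eqref{eq:ula} converges, and the behavior of $q$ as $\tau$ approaches the end of this range.

\section{The Spectrum of the Learned Score}\label{sec:spectrum}

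For $\zeta\in\CC$, let $R(\zeta)=(A-\zeta\id)^{-1}$ and $R_0(\zeta)=(C_\sigma^{-1}-\zeta\id)^{-1}$. Define
\begin{equation}\label{eq:rho}
\beta\eqdef2-\tau(\Tr C_\sigma+|\mu|^2+1),\qquad
\rho(\zeta)\eqdef\frac{\tau}{\beta\sigma^2}\sum_{i=1}^d\frac{\lambda_i\ell_i}{|1-\zeta\ell_i|^2}.
\end{equation}
For large $d$ we have $c/2\le\beta\le2$. The function $\rho$ measures the strength of the training noise as seen from $\zeta$. The region where this noise is subcritical is
\[
\DD_\delta\eqdef\{\zeta\in\CC:\ |1-\zeta\ell_i|\ge\delta\text{ for all }i,\ \ \rho(\zeta)\le1-\delta\}.
\]

\begin{thm}[Spectrum of the SGD-trained score, proof in Appendix~\ref{app:spectrum}]\label{thm:spectrum}
Let $c_0=c/50$.
\begin{enumerate}
\item[(i)] Fix $\delta\in(0,1)$, and let $F$ be a deterministic matrix with $d$ rows. W.o.p., $A$ has no eigenvalue in $\DD_\delta$, and
\begin{equation}\label{eq:res}
\left|\,\|R(\zeta)F\|_F^2-\frac{\|R_0(\zeta)F\|_F^2}{1-\rho(\zeta)}\right|
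\le d^{-c_0}\|R_0(\zeta)F\|_F^2\qquad\text{for all }\zeta\in\DD_\delta.
\end{equation}
\item[(ii)] Let $\zeta_0,\zeta_1\in\CC$, possibly depending on $d$, with $\rho(\zeta_0)=1$. Write $\zeta_t=\zeta_0+t(\zeta_1-\zeta_0)$. Suppose that $|1-\zeta_t\ell_i|$ is bounded away from zero, uniformly in $d$, $i$ and complex $|t|\le1$. Suppose also that for each $\eta\in(0,1)$ there is a $\delta>0$, independent of $d$, such that $\zeta_t\in\DD_\delta$ for $t\in[\eta,1]$. Then, with probability tending to one, $A$ has an eigenvalue in the disc $|\zeta-\zeta_0|\le|\zeta_1-\zeta_0|$.
\end{enumerate}
\end{thm}

The edge of the spectrum is thus the curve $\rho=1$. For isotropic data, with $\ell_i=\ell$, it is the circle of center $1/\ell$ and radius $\sqrt{\rho(0)}/\ell$.

The proof reads the SGD samples from the most recent to the oldest. In this order $A$ is the limit of a martingale with rank-one increments, and a damped version of its resolvent satisfies a closed recursion. A weighted squared norm $V$ of this matrix has a drift that is, to leading order, a positive multiple of $V-\beta$. It starts from $\beta\rho(\zeta)$, so it decreases when $\rho(\zeta)<1$. For (ii), we show that the pole of \eqref{eq:res} at $\rho=1$ is incompatible with the resolvent being holomorphic near $\zeta_0$.

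\section{Langevin stability and sampling error}

\subsection{The critical learning rate}\label{sec:threshold}

On the closed left half-plane, $\rho$ is largest at the origin. Since $\Tr(CC_\sigma)+\sigma^2\Tr C_\sigma=\Tr C_\sigma^2$, we have
\begin{equation}\label{eq:tauc}
1-\rho(0)=\frac2\beta\Big(1-\frac\tau{\tau_c}\Big)+O(d^{-c}),
\qquad\text{where}\qquad \tau_c\eqdef\frac{2\sigma^2}{\Tr C_\sigma^2}.
\end{equation}

\begin{thm}[Sharp stability threshold, proof in Appendix~\ref{app:threshold}]\label{thm:threshold}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\tau\le(1-\varepsilon)\tau_c$, then w.o.p.\ ULA converges in law for every $\gamma\in(0,\sigma^2]$ and every $y_0$.
\item[(ii)] If $\tau\ge(1+\varepsilon)\tau_c$, let $t_0>0$ be the unique solution of $\rho(-t_0)=1$. Then $t_0$ is bounded away from zero, and
\[
t_0^{-1}\min\re\operatorname{eig}(A)\longrightarrow-1\quad\text{in probability}.
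\]
With probability tending to one over the training, for every $\gamma>0$ and every $y_0$, the ULA iterates almost surely tend to infinity exponentially fast.
\end{enumerate}
\end{thm}

\paragraph{Sampling fails before training does}
By Cauchy--Schwarz,
\[
\tau_c\le\frac{\sigma^2}{\sigma^2+\Tr C/d}\cdot\frac2{\Tr C_\sigma}.
\]
For data of unit average variance and $\sigma=0.1$, the sampler therefore diverges on more than $99\%$ of the interval $(0,2/\Tr C_\sigma)$ of learning rates. The loss gives little warning. By Lemma~\ref{lem:stat}, for small $\sigma$ the expected loss at $\tau=2\tau_c$ is within a factor $1+O(\sigma^2)$ of $\min\mathcal L$.

\paragraph{Choice of the noise level}
We have $2/\tau_c=\sigma^{-2}\Tr C^2+2\Tr C+d\sigma^2$. For a given $\tau$, the noise levels with $\tau<\tau_c$ thus form an interval. The threshold is largest at $\sigma^4=\Tr C^2/d$, where it equals $(\Tr C+\sqrt{d\Tr C^2})^{-1}$.

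\paragraph{Finite number of samples}
In \cite{hurault}, a dataset of size $N$ is modeled by drawing the SGD inputs from $p_N=\mathcal N(\hat\mu_N,\hat C_N)$, the Gaussian with the empirical mean and covariance. In this model the threshold drops by an explicit amount.

\begin{cor}[Threshold with $N$ samples, proof in Appendix~\ref{app:N}]\label{cor:N}
Let $p_{\rm data}$ be Gaussian and $N\ge d/K$, and run SGD on $p_N$. Put
\[
\tau_{c,N}=\frac{2\sigma^2}{\Tr C_\sigma^2+(\Tr C)^2/N}.
\]
Fix $\varepsilon\in(0,1)$. With probability tending to one, ULA converges for all $\gamma\le\sigma^2$ if $\tau\le(1-\varepsilon)\tau_{c,N}$, and diverges for all $\gamma>0$ if $\tau\ge(1+\varepsilon)\tau_{c,N}$.
\end{cor}

\subsection{Sampling error up to the threshold}\label{sec:error}

For $\gamma\le\sigma^2$, set $m_i=\ell_i(\ell_i-\gamma)$ and $\bar m=\sum_i\lambda_i\ell_im_i/\sum_i\lambda_i\ell_i$. Define
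\[
\rho_\gamma(\omega)=\frac\tau{\beta\sigma^2}\sum_i\frac{\lambda_i\ell_i}{1+m_i\omega^2},\qquad
\mathcal V=\frac2\pi\int_0^{2/\gamma}\frac1{1-\rho_\gamma(\omega)}
\sum_i\frac{\ell_i^2}{1+m_i\omega^2}\,\frac{d\omega}{\sqrt{1-\gamma^2\omega^2/4}}.
\]

\begin{thm}[Variance and Wasserstein error, proof in Appendix~\ref{app:variance}]\label{thm:variance}
Fix $\varepsilon\in(0,1)$ and let $\tau\le(1-\varepsilon)\tau_c$. W.o.p., for all $\gamma\in(0,\sigma^2]$,
\[
\Tr\Sigma_A^\gamma=(1+O(d^{-c_0}))\,\mathcal V,\qquad
\Big|W_2(p_{\rm data},q)-\sqrt{\Tr\Sigma_A^\gamma}\Big|\le(1+o(1))\sqrt{\Tr C}.
\]
If moreover $\|C\|\le K$, then
\begin{equation}\label{eq:crit}
\mathcal V=\frac{\Tr C_\sigma^2}{\sqrt{\bar m\,(1-\rho(0))}}+O(d),
\end{equation}
with an implied constant that depends only on $K$.
\end{thm}

Consider a bounded spectrum, and let first $d\to\infty$ and then $\tau/\tau_c\uparrow1$. The theorem shows that $W_2^2(p_{\rm data},q)$ is equivalent to the first term of \eqref{eq:crit}, which has order $d(1-\tau/\tau_c)^{-1/2}$. At the other end, expanding $(1-\rho_\gamma)^{-1}$ to first order gives a double sum over the power spectrum, of the same kind as the kernel norms of \cite{hurault}. The threshold is the point at which the full geometric series stops converging.

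\section*{Conclusion}

For affine scores in high dimension, the convergence of a trained Langevin sampler is decided by whether $\tau\Tr C_\sigma^2$ is below or above $2\sigma^2$. The criterion involves the data only through its covariance. The analysis does not cover spectra dominated by a few directions, such as the power laws of exponent $1$ and $2$ in the experiments of \cite{hurault}. It also leaves open SGD that reuses the points of a dataset of size comparable to $d$, the critical window around $\tau_c$, and nonlinear scores.

\appendix

\section{Spectrum of the learned score}\label{app:spectrum}

Throughout, $d$ is large. The symbols $\lesssim$ and $\asymp$ hide constants independent of $d$. We write $U\prec u$, or $U=O_\prec(u)$, if $\|U\|_{L^r}\le K'_{r,\varepsilon}d^\varepsilon u$ for all $r\ge1$ and $\varepsilon>0$. This relation is preserved by sums and products, and it implies $|U|\le d^\varepsilon u$ w.o.p.

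\subsection{Preliminaries}

Assumption~\ref{ass:par} gives $\sum_i\ell_i^{2+c}\lesssim d$. In particular $\Tr C_\sigma^2\lesssim d$ and $\ell_{\max}\lesssim d^{1/(2+c)}$. Eigenvalues below $1/(4K)$ contribute at most $d/(4K)$ to $\Tr C$, and those above $L$ contribute at most $\Tr C^2/L$. Hence there are $\gtrsim d$ indices with $\lambda_i\asymp\ell_i\asymp1$. We call them \emph{bulk indices}.

Let $\xi=(\hat x,w,1)\in\RR^{2d+1}$, so that $\EE\xi\xi^\top=\id$.

\begin{lem}[Quadratic forms]\label{lem:quad}
For deterministic complex matrices $M$ and $F$,
\[
\xi^\top M\xi-\Tr M\prec\|M\|_F,\qquad |F\xi|\prec\|F\|_F,\qquad \EE|F\xi|^4\lesssim\|F\|_F^4.
\]
\end{lem}
\begin{proof}
The first bound holds for $\hat x$ and for $w$ separately, by taking real and imaginary parts. Since $\|F^*F\|_F\le\|F\|_F^2$, the second holds for each of them, and hence for $\xi$. This also bounds the linear terms of $\xi^\top M\xi$. Given $\hat x$, a real mixed term $\hat x^\top M'w$ is centered Gaussian with standard deviation $|M'^\top\hat x|\prec\|M'\|_F$. This proves the first bound. Finally, each row of $F$ satisfies $\|F_j\xi\|_{L^4}^2\lesssim|F_j|^2$, and we sum over $j$ using the triangle inequality in $L^2$.
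\end{proof}

Define real matrices $G$ and $H$ by
\[
g=G\xi\eqdef\sqrt\tau\,(z,1)\in\RR^{d+1},\qquad
h=H\xi\eqdef\sqrt\tau\,\big(w/\sigma-C_\sigma^{-1}(z-\mu)\big)\in\RR^d.
\]
Computing second moments gives
\begin{equation}\label{eq:GH}
HG^\top=0,\qquad HH^\top=\frac\tau{\sigma^2}CC_\sigma^{-1},\qquad
\|G\|_F^2=2-\beta,\qquad \|R_0(\zeta)H\|_F^2=\beta\rho(\zeta).
\end{equation}
We will use the bounds
\begin{equation}\label{eq:small}
\|G\|^2\lesssim d^{-c/3}\|G\|_F^2,\qquad
\|R_0(\zeta)H\|^2\lesssim d^{-c/3}\quad\text{for }\zeta\in\DD_\delta.
\end{equation}
The first follows from $\|G\|^2\le\tau(\ell_{\max}+|\mu|^2+1)$ and $\|G\|_F^2\gtrsim\tau d$. For the second, the squared singular values of $R_0H$ are proportional to the numbers $\lambda_i\ell_i/|1-\zeta\ell_i|^2$. On $\DD_\delta$ we have $|1-\zeta\ell_i|\asymp1+|\zeta|\ell_i$. So each of these numbers is $\lesssim\ell_{\max}^2(1+|\zeta|)^{-2}$, and those with a bulk index are $\gtrsim(1+|\zeta|)^{-2}$. Therefore $\|R_0H\|^2\lesssim(\ell_{\max}^2/d)\,\beta\rho(\zeta)\lesssim d^{-c/3}$.

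Put $\Theta=[A,-b]$ and $\Theta^\star=[C_\sigma^{-1},-C_\sigma^{-1}\mu]$. In terms of $\Delta=\Theta-\Theta^\star$, the step \eqref{eq:sgd} reads
\begin{equation}\label{eq:step}
\Delta'=\Delta(\id-gg^\top)+hg^\top.
\end{equation}
We construct the stationary law by backward iteration, as in \cite{diaconis}. Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$, let $g_n=G\xi_n$ and $h_n=H\xi_n$, and set
\[
\Pi_0=\id,\qquad \Pi_{n+1}=(\id-g_ng_n^\top)\Pi_n,\qquad
\Delta_n=\sum_{k<n}h_kg_k^\top\Pi_k.
\]

\begin{lem}[Stationary law]\label{lem:stat}
The limit $\Delta_\infty$ exists in $L^2$, and SGD converges in law to $\Theta^\star+\Delta_\infty$ from every starting point. We have $\EE\|\Delta_\infty\|\le d^{O(1)}$. There is an integer $n_*=d^{O(1)}$ such that w.o.p.
\begin{equation}\label{eq:tail}
\|\Pi_{n_*}\|+\|\Delta_\infty-\Delta_{n_*}\|\le e^{-d}.
\end{equation}
At stationarity, $\min\mathcal L/\EE\mathcal L(A,b)=1-(1+o(1))\tau\Tr C_\sigma/2$.
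\end{lem}
\begin{proof}
Lemma~\ref{lem:quad} and \eqref{eq:small} show that $|g|^2/\|G\|_F^2\to1$ in $L^2$. By Cauchy--Schwarz, uniformly in $F$,
\begin{equation}\label{eq:factor}
\EE\,|g|^2|F\xi|^2=(1+o(1))\|G\|_F^2\|F\|_F^2.
\end{equation}
Hence $\EE(\id-gg^\top)^2\preceq\id-(\beta/2)GG^\top$. Also $GG^\top\succeq\tau\min(\sigma^2,1)(1+|\mu|)^{-2}\id$. It follows that $\EE\|\Pi_n\|_F^2\le(d+1)(1-d^{-L})^n$ for some constant $L$. This gives the $L^2$ convergence and the moment bound. With $n_*=\lceil d^{L+2}\rceil$, Markov's inequality gives \eqref{eq:tail}. After $n$ steps from $\Delta$, the chain \eqref{eq:step} has the law of $\Delta\Pi_n+\Delta_n$, which proves convergence in law.

At stationarity $\EE\|\Delta'\|_F^2=\EE\|\Delta\|_F^2$, that is, $2\EE|\Delta g|^2=\EE|g|^2|\Delta g-h|^2$. The left side equals $4\tau(\EE\mathcal L-\min\mathcal L)$. By \eqref{eq:factor}, the right side equals $(1+o(1))\,2\tau\|G\|_F^2\,\EE\mathcal L$.
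\end{proof}

Let $J$ be the $(d+1)\times d$ matrix that appends a zero coordinate. We take $\Theta=\Theta^\star+\Delta_\infty$, so that $A=C_\sigma^{-1}+\Delta_\infty J$. Set $A_n=C_\sigma^{-1}+\Delta_nJ$ and $R_n=(A_n-\zeta\id)^{-1}$.

\subsection{A Riccati recursion}

Let $\bar G$ be $G$ with $d$ zero rows appended, and let $\bar g_n=\bar G\xi_n$. Take deterministic complex matrices $Y_0$ and $X_0$ with $2d+1$ rows, where $Y_0$ has $d$ columns. Define
\begin{equation}\label{eq:ric}
\begin{gathered}
\chi_n=\bar g_n^\top Y_nh_n,\qquad u_n=\bar g_n+Y_nh_n,\\
Y_{n+1}=(\id-\kappa_nu_n\bar g_n^\top)Y_n,\qquad X_{n+1}=(\id-\kappa_nu_n\bar g_n^\top)X_n.
\end{gathered}
\end{equation}
Here $\kappa_n=(1+\chi_n)^{-1}$ if $|\chi_n|\le1/2$, and $\kappa_n=1$ otherwise. In all cases $|\kappa_n|\le2$ and $|\kappa_n-1|\le2|\chi_n|$.

This recursion describes the resolvent. Let $\alpha\ge0$. If the identity
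\begin{equation}\label{eq:Y}
Y_n=\begin{pmatrix}\Pi_nJR_n\\ \sqrt\alpha\,R_n\end{pmatrix}
\end{equation}
holds at $n=0$, then it holds as long as $|\chi_k|\le1/2$ for all $k<n$. Indeed, $A_{n+1}=A_n+h_ng_n^\top\Pi_nJ$. By the Sherman--Morrison formula, $R_{n+1}$ exists and equals $R_n-\kappa_nR_nh_ng_n^\top\Pi_nJR_n$. This is the lower block of \eqref{eq:ric}. Multiplying on the left by $(\id-g_ng_n^\top)\Pi_nJ$ and using $1-\kappa_n\chi_n=\kappa_n$ gives the upper block.

For the general recursion \eqref{eq:ric}, put $\theta=d^{-c/20}$, $Z_n=Y_nH$ and
\[
D_n=\beta-\|Z_n\|_F^2,\qquad q_n=\|\bar G^\top Z_n\|_F^2,\qquad
a_n=\|X_n\|_F^2,\qquad p_n=\|\bar G^\top X_n\|_F^2.
\]
Note that $\|\bar G\|\le\theta^3$ by \eqref{eq:small}.

\begin{lem}[Subcritical evolution]\label{lem:ric}
Fix $\delta\in(0,1)$, and suppose that $D_0\ge\delta$ and $\|Z_0\|\le\theta^3$. Then w.o.p., for all $n\le n_*$, we have $|\chi_n|\le1/2$, $a_n+\frac\delta4\sum_{k<n}p_k\le2a_0$, and
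\[
\Big|D_n-D_0\prod_{k<n}(1+q_k)\Big|\le\theta^{1/2},\qquad
\Big|a_n-a_0+\sum_{k<n}D_kp_k\Big|\le\theta^{1/2}a_0.
\]
The probability bound is uniform in $Y_0$ and $X_0$.
\end{lem}
\begin{proof}
Let $M_n=Z_n^*Z_n$, $T_n=\|M_n\|_F^2$ and $s_n=\|\bar G^\top Z_nM_n^{1/2}\|_F^2$. Consider the four conditions
\begin{equation}\label{eq:stop}
D_n\ge\frac\delta2,\qquad \sum_{k<n}q_k\le\frac5\delta,\qquad
a_n+\frac\delta4\sum_{k<n}p_k\le2a_0,\qquad T_n+\delta\sum_{k<n}s_k\le\theta^4.
\end{equation}
They hold at $n=0$, since $T_0\le2\theta^6$. Let $\nu$ be the first $n\le n_*$ at which one of them fails, and let $\nu=n_*+1$ if there is none. For $k<\nu$ we have $\|Z_k\|\le\theta$, $q_k\le2\theta^6$, $p_k\le\theta^6a_k$ and $s_k\le\theta^6T_k$. Therefore
\begin{equation}\label{eq:sums}
\sum_{k<\nu}q_k\lesssim1,\qquad\sum_{k<\nu}p_k\lesssim a_0,\qquad\sum_{k<\nu}s_k\lesssim\theta^4.
\end{equation}
We show that w.o.p.\ \eqref{eq:stop} still holds at $n=\nu$, so that $\nu=n_*+1$.

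\paragraph{One step.}
Condition on $\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1})$, on the event $k<\nu$, and drop the index $k$. Let $X$ be any $\mathcal F_k$-measurable matrix. Put $a=\|X\|_F^2$ and $p=\|\bar G^\top X\|_F^2\le\theta^6a$. With $\psi=\bar g^\top XX^*Z\xi$,
\[
I_k(X)\eqdef\|(\id-\kappa u\bar g^\top)X\|_F^2-a
=-2\re\big[\kappa(|X^*\bar g|^2+\psi)\big]+|\kappa|^2|u|^2|X^*\bar g|^2.
\]
By \eqref{eq:GH}, $Z\bar G^\top=0$. Hence the quadratic forms $\chi$ and $\psi$ have mean zero, and $u=(\bar G+Z)\xi$ satisfies $\EE_k|u|^2=2-D$. Lemma~\ref{lem:quad} gives
\[
\chi\prec\sqrt q,\qquad \psi\prec\theta\sqrt{pa},\qquad |X^*\bar g|^2\prec p,\qquad
|u|^2-(2-D)\prec\|\bar G+Z\|\,\|\bar G+Z\|_F\lesssim\theta.
\]
Thus $I_k(X)=-D|X^*\bar g|^2-2\re\psi+O_\prec(\theta p+\theta\sqrt{qpa})$. Consequently
\begin{equation}\label{eq:one}
I_k(X)\prec\theta\sqrt{pa},\qquad \EE_kI_k(X)+Dp\prec\theta(p+qa).
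\end{equation}

\paragraph{Summation.}
For martingale differences $N_k$ and $r\ge2$, the Burkholder--Rosenthal inequality \cite{burkholder} states that
\[
\EE\max_n\Big|\sum_{k<n}N_k\Big|^r\le K_r\Big[\EE\Big(\sum_k\EE_k|N_k|^2\Big)^{r/2}+\sum_k\EE|N_k|^r\Big].
\]
Suppose $N_k\prec b_k$ conditionally on $\mathcal F_k$, and $\sum_kb_k^2\le\bar b^2$ with $\bar b$ deterministic. Then the maximum above is $\prec\bar b$.

Now let $X^{(k)}$ be adapted. Suppose that $\max_{k<\nu}\|X^{(k)}\|_F^2$ and $\sum_{k<\nu}\|\bar G^\top X^{(k)}\|_F^2$ are both $\lesssim\bar a$, with $\bar a$ deterministic. Split each $I_k$ into its conditional mean and a martingale difference. Then \eqref{eq:one} and $\sum_{k<\nu}q_k\lesssim1$ give
\begin{equation}\label{eq:sum}
\max_{n\le\nu}\Big|\sum_{k<n}\big(I_k(X^{(k)})+D_k\|\bar G^\top X^{(k)}\|_F^2\big)\Big|\prec\theta\bar a.
\end{equation}
By \eqref{eq:sums}, this applies to $Z_k$ with $\bar a=1$, to $X_k$ with $\bar a=a_0$, and to $Z_kM_k^{1/2}$ with $\bar a=\theta^4$. All the error terms below are bounds on maxima over $n\le\nu$.

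\paragraph{The first three conditions.}
The first two choices give
\[
D_n=D_0+\sum_{k<n}D_kq_k+O_\prec(\theta),\qquad
a_n=a_0-\sum_{k<n}D_kp_k+O_\prec(\theta a_0).
\]
We have $D_k\ge\delta/2$ for $k<\nu$, and $D_\nu\le2$. So the first three conditions in \eqref{eq:stop} hold w.o.p.\ at $n=\nu$. The discrete Gronwall inequality also gives $D_n=D_0\prod_{k<n}(1+q_k)+O_\prec(\theta)$.

\paragraph{The fourth condition.}
Let $B_k=M_{k+1}-M_k$. Then
\[
T_{k+1}-T_k=2\Tr(M_kB_k)+\|B_k\|_F^2=2I_k(Z_kM_k^{1/2})+\|B_k\|_F^2.
\]
Drop the index and put $y=Z^*\bar g$. The update of $Z$ is $Z-\kappa uy^*$, and $Z^*u=y+M\xi$. Hence
\[
\|B\|_F\le4|y|\,|M\xi|+4(1+|u|^2)|y|^2.
\]
It follows that $\|B_k\|_F^2\prec\theta^4q_k$ conditionally on $\mathcal F_k$. By Cauchy--Schwarz and the last bound of Lemma~\ref{lem:quad}, we also have $\EE_k\|B_k\|_F^2\le K'q_kT_k+O_\prec(q_k^2)$, where $K'$ does not depend on $d$. Since $\sum_{k<\nu}q_k^2\lesssim\theta^6$, the martingale inequality and \eqref{eq:sum} yield
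\[
T_n+\delta\sum_{k<n}s_k\le K'\sum_{k<n}q_kT_k+O_\prec(\theta^5).
\]
By Gronwall's inequality the left side is $\prec\theta^5$. So the fourth condition holds w.o.p.\ at $n=\nu$.

Finally, $\chi_k\mathbf 1_{k<\nu}\prec\theta^3$. A union bound over $k\le n_*$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum}(i)}\label{app:i}

Fix $\zeta\in\DD_\delta$, and put $V=\beta\rho(\zeta)$ and $a=\|R_0F\|_F^2$. Take $Y_0$ as in \eqref{eq:Y} and $X_0=Y_0F$, once with $\alpha=0$ and once with $\alpha=\alpha_1\eqdef c\delta/8$. In both cases $D_0=\beta-(1+\alpha)V\ge c\delta/4$, and $\|Z_0\|\le\theta^3$ by \eqref{eq:small}. So Lemma~\ref{lem:ric} applies, and \eqref{eq:Y} holds w.o.p.\ up to time $n_*$.

The numbers $p_k$ and $q_k$ involve only the upper block, so they do not depend on $\alpha$. Set $\Lambda=\sum_{k<n_*}p_k\prod_{j<k}(1+q_j)$. The lemma gives, for both values of $\alpha$,
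\[
\|\Pi_{n_*}JR_{n_*}F\|_F^2+\alpha\|R_{n_*}F\|_F^2
=(1+\alpha)a-\big(\beta-(1+\alpha)V\big)\Lambda+O(\theta^{1/2}a).
\]
For $\alpha=\alpha_1$ it also gives $\|R_{n_*}F\|_F^2\lesssim a$. The first term on the left is therefore negligible, by \eqref{eq:tail}. The case $\alpha=0$ now shows that $\Lambda=a/(\beta-V)+O(\theta^{1/2}a)$. Substituting this into the case $\alpha=\alpha_1$ gives
\[
\|R_{n_*}F\|_F^2=a+\frac{aV}{\beta-V}+O(\theta^{1/2}a)=\frac a{1-\rho(\zeta)}+O(\theta^{1/2}a).
\]
The same estimate with $F=\id$ shows that $\|R_{n_*}\|\lesssim\|R_0\|_F\lesssim d$. By \eqref{eq:tail} and a Neumann series, $R(\zeta)$ exists and satisfies both estimates.

It remains to make this uniform in $\zeta$. Given $L$, choose $L'$ so that $\|A\|+\sigma^{-2}+\|H\|_F\le d^{L'}$ with probability at least $1-d^{-L}$. On this event, for $|\zeta|\ge d^{L'+1}$, both $\|RF\|_F$ and $\|R_0F\|_F$ equal $(1+O(1/d))\|F\|_F/|\zeta|$, and $\rho(\zeta)=O(1/d)$. So \eqref{eq:res} holds there.

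On the rest of $\DD_\delta$, apply the pointwise estimates on a $d^{-3}$-net of polynomial size. At the net points $\|R\|+\|R_0\|\lesssim d$. Hence $R$ exists within distance $d^{-3}$ of each net point. Over that distance, $\|RF\|_F$, $\|R_0F\|_F$ and $\rho$ change by factors $1+O(d^{-2})$. Since $\theta^{1/2}=o(d^{-c_0})$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:spectrum}(ii)}

We need a crude bound on the resolvent that remains valid inside the spectrum.

\begin{lem}[Resolvent bound from stationarity]\label{lem:log}
For all but countably many $\zeta\in\CC$, we have $\EE\log^+\|R(\zeta)H\|_F\lesssim\log d$, with a constant independent of $\zeta$.
\end{lem}
\begin{proof}
Exclude the atoms of the mean eigenvalue distribution of $A$, so that $R=R(\zeta)$ exists almost surely. Perform one more SGD step \eqref{eq:sgd}. The variables $U=\log|\det(A-\zeta\id)|$ and $U'=\log|\det(A'-\zeta\id)|$ are finite and have the same law. Moreover $U'-U=\log|P(w)|$, where
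\[
P(w)=1-\tau z^\top R\,(Az-b-w/\sigma),\qquad z=x+\sigma w.
\]
Given $(A,b,x)$, this is a polynomial of degree at most two in $w$. At $w_0=-x/\sigma$,
\[
P(w_0)=1,\qquad \nabla P(w_0)=-\frac\tau\sigma R(x-\sigma^2b).
\]
Write $P=P_0+P_1^\top w+w^\top P_2w-\Tr P_2$, with $P_2$ symmetric. Its Gaussian $L^2$ norm is given by $\|P\|_2^2=|P_0|^2+|P_1|^2+2\|P_2\|_F^2$. Hence $|P(w_0)|+|\nabla P(w_0)|\lesssim(d+|w_0|^2)\|P\|_2$, and
\begin{equation}\label{eq:logP}
U'-U\ge\log\Big(1+\frac\tau\sigma|R(x-\sigma^2b)|\Big)-\log(d+|w_0|^2)-\log^+\frac{\|P\|_2}{|P(w)|}-O(1).
\end{equation}
The Carbery--Wright inequality \cite{carbery} states that a real polynomial $Q$ of degree at most two satisfies $\PP(|Q(w)|\le t\|Q\|_2)\le K_0\sqrt t$, with $K_0$ absolute. Apply it to whichever of the real and imaginary parts of $P$ has the larger norm. This shows that the $\log^+$ term in \eqref{eq:logP} has mean $O(1)$. By Jensen's inequality, $\EE\log(d+|w_0|^2)\lesssim\log d$. In particular $(U'-U)^-$ is integrable.

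Let $\phi_L$ be the projection of $\RR$ onto $[-L,L]$. The variable $\phi_L(U')-\phi_L(U)$ has mean zero and is at least $-(U'-U)^-$. Fatou's lemma gives $\EE(U'-U)\le0$. Thus \eqref{eq:logP} implies
\[
\EE\log\Big(1+\frac\tau\sigma|R(x-\sigma^2b)|\Big)\lesssim\log d.
\]
Condition on $(A,b)$. By Lemma~\ref{lem:quad} and the Paley--Zygmund inequality, the event $|R(x-\sigma^2b)|\ge\frac12\|RC^{1/2}\|_F$ has probability $\gtrsim1$. Hence $\EE\log^+\|RC^{1/2}\|_F\lesssim\log d$. We conclude using $HH^\top\preceq\tau\sigma^{-4}C$.
\end{proof}

Let $\mathcal E$ be the event that $A$ has no eigenvalue in the closed disc of the theorem. Define
\[
f(t)=\beta^{-1}\Tr\big(R(\zeta_t)HH^\top R(\zeta_{\bar t})^*\big).
\]
Define $f_0$ in the same way from $R_0$, and set $\Phi=(1-f_0)f-f_0$. On $\mathcal E$, the function $\Phi$ is holomorphic near $\{|t|\le1\}$. For real $t$ we have $f_0(t)=\rho(\zeta_t)$, so $\Phi(0)=-1$.

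Fix $\eta\in(0,1)$. Part (i) with $F=H$ shows that w.o.p.\ $|\Phi|\le d^{-c_0}$ on $[\eta,1]$. On the unit circle we have $|f_0|\le d^{O(1)}$, and therefore
\[
\log|\Phi(t)|\le\Psi(t)\eqdef K'\log d+\log^+\|R(\zeta_t)H\|_F+\log^+\|R(\zeta_{\bar t})H\|_F.
\]
By Lemma~\ref{lem:log}, $\EE\Psi(t)\le K''\log d$ for almost every $t$ on the circle. The constant $K''$ does not depend on $\eta$.

Let $\mathfrak h$ be the harmonic measure at $0$ of the slit disc $\{|t|<1\}\setminus[\eta,1]$. Its restriction to the circle is dominated by the uniform measure. The mass $\mathfrak h_\eta$ of this restriction is $O(\sqrt\eta)$, by the Beurling estimate \cite[Section 4.5]{ransford}. On $\mathcal E$, intersected with the event from part (i), subharmonicity of $\log|\Phi|$ gives
\[
0=\log|\Phi(0)|\le-(1-\mathfrak h_\eta)\,c_0\log d+\int_{|t|=1}\Psi\,d\mathfrak h.
\]
By Markov's inequality,
\[
\limsup_{d\to\infty}\PP(\mathcal E)\le\frac{K''\,\mathfrak h_\eta}{c_0(1-\mathfrak h_\eta)}.
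\]
The exponent $c_0$ does not depend on $\eta$ either. Letting $\eta\to0$ finishes the proof. \qed

\section{Langevin stability and sampling error}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\paragraph{Below the threshold.}
By \eqref{eq:tauc}, $\rho(0)\le1-\varepsilon/2$. Suppose that $|1-\gamma\zeta|\ge1$ for some $\gamma\le\sigma^2$. Then $2\re\zeta\le\gamma|\zeta|^2$, so
\begin{equation}\label{eq:circle}
|1-\zeta\ell_i|^2\ge1+\ell_i(\ell_i-\gamma)|\zeta|^2\ge1.
\end{equation}
Hence $\rho(\zeta)\le\rho(0)$ and $\zeta\in\DD_{\varepsilon/2}$. By Theorem~\ref{thm:spectrum}(i), w.o.p.\ no such $\zeta$ is an eigenvalue of $A$. So $\id-\gamma A$ has spectral radius less than one for every $\gamma\le\sigma^2$.

\paragraph{Above the threshold.}
Now $\rho(0)\ge1+\varepsilon/2$. The function $t\mapsto\rho(-t)$ decreases strictly to zero on $[0,\infty)$, so $t_0$ is well defined. Using $1-(1+s)^{-2}\le(2s)^c$ for $s\ge0$, we get
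\[
\frac\varepsilon3\le1-\frac{\rho(-t_0)}{\rho(0)}
\le(2t_0)^c\,\frac{\sum_i\ell_i^{2+c}}{\sum_i\lambda_i\ell_i}\lesssim t_0^c.
\]
Thus $t_0\gtrsim1$.

Each term $\lambda_i\ell_i/(1+t_0\ell_i)^2$ is at most $t_0^{-2}$, and each bulk term is $\gtrsim t_0^{-2}$. So the bulk indices carry a fixed fraction of $\rho(-t_0)=1$. Fix $s\in(0,1)$. Replacing $t_0$ by $(1+s)t_0$ decreases every term, and multiplies each bulk term by a factor bounded away from one. Therefore $\rho(-(1+s)t_0)\le1-\delta(s)$, with $\delta(s)>0$ independent of $d$. It follows that
\[
\{\re\zeta\le-(1+s)t_0\}\subset\DD_{\delta(s)}\qquad\text{for every }s\in(0,1).
\]
By Theorem~\ref{thm:spectrum}(i), w.o.p.\ this half-plane contains no eigenvalue. The same inclusions verify the hypotheses of Theorem~\ref{thm:spectrum}(ii) for $\zeta_0=-t_0$ and $\zeta_1=-(1+s)t_0$, since $|1-\zeta\ell_i|\ge1$ on the left half-plane. So with probability tending to one there is an eigenvalue within $st_0$ of $-t_0$. As $s$ is arbitrary, the stated limit follows.

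Finally, let $v^\top A=\zeta v^\top$, with $v\ne0$ and $\re\zeta<0$. The scalar $S_k=v^\top(y_k-b/\zeta)$ satisfies
\[
S_{k+1}=(1-\gamma\zeta)S_k+\sqrt{2\gamma}\,v^\top w_k,\qquad |1-\gamma\zeta|>1.
\]
Hence $(1-\gamma\zeta)^{-k}S_k$ converges almost surely to a nonconstant Gaussian variable. This limit is almost surely nonzero, so $|y_k|$ grows exponentially. \qed

\subsection{Proof of Corollary~\ref{cor:N}}\label{app:N}

In law, $\hat C_N=N^{-1}\sum_{j=1}^{N-1}x_jx_j^\top$, with independent $x_j\sim\mathcal N(0,C)$. With probability tending to one, a $d\times(N-1)$ standard Gaussian matrix has norm at most $2(\sqrt d+\sqrt N)$. On that event $\hat C_N\preceq K'C$ for a constant $K'$. Also $\Tr\hat C_N/\Tr C\to1$ in probability, and $\EE|\hat\mu_N-\mu|^2\lesssim1$. Thus, with probability tending to one, $p_N$ satisfies both assumptions, with $c/2$ in place of $c$ and a larger $K$.

Next, $\Tr\hat C_N^2=N^{-2}\sum_{j,k}\langle x_j,x_k\rangle^2$. Since $|x_j|^2/\Tr C\to1$ in $L^2$, the diagonal terms contribute $(\Tr C)^2/N+o_\PP(d)$. The other terms contribute a quantity with mean $(1+o(1))\Tr C^2$. Its variance is $O(d^2/N)$, because $\EE\langle x_1,x_2\rangle^4\le9(\Tr C^2)^2$ and terms with disjoint indices are independent. Hence
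\[
\Tr(\hat C_N+\sigma^2\id)^2=\Tr C_\sigma^2+(\Tr C)^2/N+o_\PP(d).
\]
Theorem~\ref{thm:threshold} holds along every sequence that satisfies the assumptions with fixed constants, and hence uniformly over such sequences. We apply it conditionally on the dataset, with $\varepsilon/2$ in place of $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:variance}

\paragraph{Total variance.}
Let $\zeta(\varphi)=(1-e^{i\varphi})/\gamma$. Parseval's identity gives
\[
\Tr\Sigma_A^\gamma=2\gamma\sum_{k\ge0}\|(\id-\gamma A)^k\|_F^2
=\frac1{\pi\gamma}\int_{-\pi}^\pi\|R(\zeta(\varphi))\|_F^2\,d\varphi.
\]
This circle lies in $\DD_{\varepsilon/2}$, and on it the first inequality in \eqref{eq:circle} is an equality. Put $\omega=|\zeta(\varphi)|=2|\sin(\varphi/2)|/\gamma$. Then $\rho(\zeta(\varphi))=\rho_\gamma(\omega)$ and $\|R_0\|_F^2=\sum_i\ell_i^2/(1+m_i\omega^2)$. Applying \eqref{eq:res} with $F=\id$ and changing variables gives $\Tr\Sigma_A^\gamma=(1+O(d^{-c_0}))\mathcal V$.

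\paragraph{Mean and Wasserstein distance.}
Take $\zeta=0$ and $\alpha=\alpha_1$ in Appendix~\ref{app:i}. Put $\bar\mu=(\mu,1)$ and $v_n=-R_n\Delta_n\bar\mu$, so that $v_\infty=A^{-1}b-\mu$. We have
\[
A_{n+1}(v_{n+1}-v_n)=-h_ng_n^\top\Pi_n(\bar\mu+Jv_n),\qquad R_{n+1}h_n=\kappa_nR_nh_n.
\]
As in the verification of \eqref{eq:Y}, the column vector $X_n=(\Pi_n(\bar\mu+Jv_n),\sqrt\alpha\,v_n)$ therefore follows \eqref{eq:ric}, starting from $X_0=(\bar\mu,0)$. Lemma~\ref{lem:ric} gives $|v_{n_*}|^2\lesssim|\bar\mu|^2=o(d)$ w.o.p. The difference
\[
v_\infty-v_{n_*}=-A^{-1}(\Delta_\infty-\Delta_{n_*})(\bar\mu+Jv_{n_*})
\]
is negligible by \eqref{eq:tail}. The Dirac mass at $A^{-1}b$ is at $W_2$ distance $(\Tr\Sigma_A^\gamma)^{1/2}$ from $q$, and at distance $(\Tr C+|v_\infty|^2)^{1/2}$ from $p_{\rm data}$. The triangle inequality gives the second claim.

\paragraph{Behavior near the threshold.}
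Assume $\|C\|\le K$. All constants in this paragraph depend only on $K$. We have $\lambda_i^2\le m_i\lesssim1$, so the bulk indices give $\bar m\asymp1$. Let $\omega_0=K^{-2}\le1/\gamma$.

For $\omega\ge\omega_0$ we have $1-\rho_\gamma(\omega)\gtrsim1$. Up to a constant, this range contributes at most the value of $\mathcal V$ with $\rho_\gamma$ replaced by zero. By Parseval's identity for $A=C_\sigma^{-1}$, that value is $\sum_i\ell_i^2/(\ell_i-\gamma/2)\lesssim d$.

For $\omega\le\omega_0$,
\[
1-\rho_\gamma(\omega)=1-\rho(0)+\frac{\rho(0)\,\bar m\omega^2}{1+O(\omega^2)},
\]
where the $O(\omega^2)$ term is nonnegative. The integrand of $\mathcal V$ is therefore
\[
\frac{(1+O(\omega^2))\Tr C_\sigma^2}{1-\rho(0)+\rho(0)\bar m\omega^2}
=\frac{\Tr C_\sigma^2}{1-\rho(0)+\bar m\omega^2}+O(d).
\]
Finally,
\[
\frac2\pi\int_0^{\omega_0}\frac{d\omega}{1-\rho(0)+\bar m\omega^2}=\frac1{\sqrt{\bar m(1-\rho(0))}}+O(1),
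\]
which proves \eqref{eq:crit}. \qed

\end{document}
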